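\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calp}{\mathcal{P}}
\newcommand{\reg}{\mathsf{Regret}}
\newcommand{\opt}{\mathsf{Opt}}

\title{A Short Regret Proof for Online Bidding Under\\
Return-on-Spend and Budget Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An automated bidder is commonly asked to collect as much value as it can without
exceeding a budget or missing a Return-on-Spend (RoS) target. For $T$ i.i.d.\
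truthful auctions, Feng, Padmanabhan, and Wang~\cite{FPW23} proved that regret
$O(\sqrt T\log T)$ is attainable with both constraints holding on every sample path.

We prove this result in about a page, under the same hypotheses. We update both
dual variables by a linear multiplicative rule. The penalty term of the Lagrangian
is then exactly proportional to the decrease in their sum, and this one identity
controls the reward and both constraints. No mirror descent analysis or
concentration inequality is needed. We also give a short proof for the original
algorithm of~\cite{FPW23}, and we show that the regret of our algorithm is in fact
$O(\sqrt T)$, which is the optimal order.
\end{abstract}

\section{Introduction}

In auto-bidding, an advertiser states a goal and a few constraints, and an
algorithm bids on its behalf in a long sequence of auctions. Two constraints are
standard. A budget limits the total payment, and a return-on-spend (RoS) constraint
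limits the payment per unit of value won.

The RoS constraint is the harder one to analyze. Its slack starts at zero and moves
in both directions, and the bidder knows no constant bound on its dual variable.
Feng, Padmanabhan, and Wang~\cite{FPW23} overcame this for truthful auctions with a
tailored analysis of online mirror descent. They combined it with a second mirror
descent for the budget and with an initial phase that saves up slack. We show that
one potential function and a counting argument can replace these three analyses.

\subsection{Results and Techniques}

We reprove the main theorem of~\cite{FPW23}, with the same feedback, benchmark,
and distributional assumption.

\begin{theorem}[Informal version; see Theorem~\ref{thm:main}]
There is an online algorithm for value maximization in $T$ i.i.d.\ truthful
auctions that never violates the RoS or budget constraint and has regret
$O(\sqrt T\log T)$ against the best feasible bids in hindsight.
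\end{theorem}

Sections~\ref{sec:prelim} and~\ref{sec:main} contain the whole proof. Suppose a
round yields value $f$, RoS slack $g$, and budget slack $h$, and let $\lambda,\mu$
be the dual variables. As usual, we bid to maximize the Lagrangian
$f+\lambda g+\mu h$. We then multiply $\lambda$ by $1-\alpha g$ and $\mu$ by
$1-\alpha h$, where $\alpha$ is of order $1/\sqrt T$. As a result,
\[
\text{increase in }\lambda+\mu
\;=\;\alpha\cdot(\text{value won}-\text{maximum of the Lagrangian}).
\]
We compare the maximum with two alternatives. Comparison with the optimal bids
bounds the regret by a telescoping sum. Comparison with the zero bid gives
$\lambda+\mu=O(\sqrt T)$, and taking logarithms bounds the deficit in each
constraint by $O(\sqrt T\log T)$. To enforce the constraints exactly, we pause the
updates and place a safe bid whenever a slack is below one. The paused rounds only
have to repay the deficit, so there are few of them.

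The identity replaces the Bregman divergence calculation, the local strong
convexity inequality, and the case analysis in~\cite[Section~3.3]{FPW23}. It also
replaces the separate regret bound for the budget variable. Pausing removes the
tail bound on the length of the initial phase and the comparison between problems
with different horizons and budgets.

Our algorithm differs from that of~\cite{FPW23}, whose formal theorem names a
specific algorithm. Section~\ref{sec:original} therefore proves that statement too,
with a one-line inequality in place of the identity. Section~\ref{sec:optimal}
removes the factor $\log T$ for our algorithm. Neither section is needed for
Theorem~\ref{thm:main}.

\subsection{Related Work}

The closest work is~\cite{FPW23}, which builds on the dual method of Balseiro, Lu,
and Mirrokni~\cite{BLM20}. The bid formula, the weak duality step, and the use of
truthful bids to gain slack come from these papers. Our comparison with the zero
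bid extends the inequality $\lambda g\ge-1$ of~\cite{FPW23} to both constraints.
Pausing on demand is suggested, without a regret bound, at the end
of~\cite[Section~4]{FPW23}. Aggarwal, Fikioris, and Zhao~\cite[Section~4]{AFZ25}
use this kind of idea in a general reduction from approximate to exact constraint
satisfaction.

The linear multiplicative update is classical. It is the Prod rule of Cesa-Bianchi,
Mansour, and Stoltz~\cite{CMS07}, and bounding one weight by the sum of all weights
is the standard argument for packing problems~\cite{GK07,AHK12}. Sinha and
Vaze~\cite{SV24} use a related exponential potential in constrained online convex
optimization; see also~\cite{YLL26} for stochastic constraints without Slater's
condition. Our contribution is to apply the linear rule to both unnormalized dual
variables of the bidding problem, where it makes a dual regret analysis
unnecessary.

Among later papers on bidding, \cite{BBF24} quotes the guarantee of~\cite{FPW23}
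for the joint dual algorithm, and \cite{DLTZ25} adapts its mirror descent analysis
to first-price auctions. Lucier et al.~\cite{LPSZ24} satisfy both constraints on
every path, with regret $\tilde O(T^{7/8})$. The more general frameworks
of~\cite{CCK24,CSCM26} first bound the dual variables through strict feasibility
and regret guarantees on intervals. Our main proof has no such step.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{FPW23}. The requests $\gamma_t=(v_t,x_t,p_t)$, for
$t=1,\dots,T$, are i.i.d.\ with an unknown law $\calp$. Here $v_t\in[0,1]$ is a
value, $x_t:\R_{\ge0}\to[0,1]$ is a non-decreasing allocation rule, and
$p_t:\R_{\ge0}\to[0,1]$ is the truthful payment rule~\cite{Mye81}
\[
p_t(b)=b\,x_t(b)-\int_0^b x_t(z)\,dz .
\]
The bidder sees $v_t$, bids $b_t\ge0$, and then sees only $x_t(b_t)$ and
$p_t(b_t)$. For every $w\ge0$, the bid $b=w$ maximizes $w\,x_t(b)-p_t(b)$, because
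\begin{equation}\label{eq:truthful}
\bigl[w\,x_t(w)-p_t(w)\bigr]-\bigl[w\,x_t(b)-p_t(b)\bigr]
=\int_b^w\bigl(x_t(z)-x_t(b)\bigr)\,dz\ge0 .
\end{equation}

The RoS target is normalized to one, and the budget is $\rho T$ for a constant
$\rho>0$. The value, RoS slack, and budget slack of a bid $b$ are
\[
f_t(b)=v_t\,x_t(b),\qquad g_t(b)=f_t(b)-p_t(b),\qquad h_t(b)=\rho-p_t(b).
\]
Note that $h_t(0)=\rho$ and, by~\eqref{eq:truthful}, $g_t(v_t)\ge g_t(0)\ge0$.
The problem is to
\begin{equation}\label{eq:problem}
\text{maximize }\sum_{t=1}^T f_t(b_t)
\quad\text{subject to}\quad
\sum_{t=1}^T g_t(b_t)\ge0,\quad \sum_{t=1}^T h_t(b_t)\ge0 .
\end{equation}
We keep the assumption made in~\cite[Section~4.1]{FPW23}.

\begin{assumption}\label{ass:beta}
The number $\beta:=\E[g_t(v_t)]\in[0,1]$ is a positive constant. It need not be
known to the bidder.
\end{assumption}

\paragraph{Analysis setup.}
Let $\opt$ be the supremum in~\eqref{eq:problem} when all requests are known in
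advance, and put $V=\E[\opt]/T\in[0,1]$. The regret of an algorithm is
\[
\reg=VT-\E\sum_{t=1}^T f_t(b_t).
\]
We write $\E_t$ for expectation given $\gamma_1,\dots,\gamma_{t-1}$, which we call
the past. Logarithms are natural, and $O(\cdot)$ may hide dependence on $\beta$ and
$\rho$. Finally, define
\[
L_t(b;\lambda,\mu)=f_t(b)+\lambda g_t(b)+\mu h_t(b),
\qquad
L_t^\star(\lambda,\mu)=\sup_{b\ge0}L_t(b;\lambda,\mu).
\]

\begin{proposition}\label{prop:lag}
Fix $\lambda>0$ and $\mu\ge0$. The supremum $L_t^\star(\lambda,\mu)$ is attained at
$w=\frac{1+\lambda}{\lambda+\mu}\,v_t$, and
\[
\text{\upshape(a)}\quad L_t^\star(\lambda,\mu)\ge\mu\rho\ge0,
\qquad\qquad
\text{\upshape(b)}\quad \E\,L_t^\star(\lambda,\mu)\ge V .
\]
\end{proposition}

\begin{proof}
We have $L_t(b;\lambda,\mu)=(\lambda+\mu)\bigl(w\,x_t(b)-p_t(b)\bigr)+\mu\rho$.
So $b=w$ is optimal by~\eqref{eq:truthful}, and taking $b=0$ gives (a). Any bids
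feasible for~\eqref{eq:problem} satisfy
$\sum_t f_t(b_t)\le\sum_t L_t(b_t;\lambda,\mu)$. Hence
$\opt\le\sum_t L_t^\star(\lambda,\mu)$, and taking expectations gives (b).
\end{proof}

\section{Bidding Under Strict RoS and Budget Constraints}\label{sec:main}

Payments are at most one, so every $\rho\ge1$ gives the same problem. In this
section we therefore take $\rho\le1$, which ensures $|g_t|,|h_t|\le1$.

\paragraph{Updating the bid.}
Let $G_t=\sum_{s<t}g_s(b_s)$ and $H_t=\sum_{s<t}h_s(b_s)$ be the slacks before
round $t$. If both are at least one, no bid can make either negative, and we
maximize the Lagrangian. Otherwise we bid zero to restore $H_t$, or bid the value
to restore $G_t$.

\paragraph{Updating the dual variables.}
The dual variables change only in rounds where we maximize the Lagrangian. Each is
then multiplied by a factor in $[1/2,3/2]$, so both stay positive.

\begin{algorithm}[ht]
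\caption{Bidding under strict RoS and budget constraints with linear dual updates}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} Horizon $T$ and budget $\rho T$.
\State \textbf{Initialize:} $\lambda_1=\mu_1=1$ and $\alpha=1/(2\sqrt T)$.
\For{$t=1,\dots,T$}
  \If{$H_t<1$} \Comment{zero round, $t\in Z$}
    \State Bid $b_t=0$ and keep $(\lambda_{t+1},\mu_{t+1})=(\lambda_t,\mu_t)$.
  \ElsIf{$G_t<1$} \Comment{truthful round, $t\in U$}
    \State Bid $b_t=v_t$ and keep $(\lambda_{t+1},\mu_{t+1})=(\lambda_t,\mu_t)$.
  \Else \Comment{active round, $t\in A$}
    \State Bid $b_t=\frac{1+\lambda_t}{\lambda_t+\mu_t}\,v_t$.
    \State Set $\lambda_{t+1}=\lambda_t\bigl(1-\alpha g_t(b_t)\bigr)$ and
           $\mu_{t+1}=\mu_t\bigl(1-\alpha h_t(b_t)\bigr)$.
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm~\ref{alg:main}}

\begin{theorem}\label{thm:main}
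Algorithm~\ref{alg:main} satisfies both constraints of~\eqref{eq:problem} on every
input sequence. For i.i.d.\ inputs satisfying Assumption~\ref{ass:beta} and every
$T\ge1$,
\[
\reg\le\frac{\sqrt T}{\beta\rho}\Bigl(9+4\log\bigl(2+\sqrt T\bigr)\Bigr)
=O(\sqrt T\log T).
\]
\end{theorem}

Put $\Phi_t=\lambda_t+\mu_t$. In an active round the bid attains $L_t^\star$, by
Proposition~\ref{prop:lag}. Adding the two updates therefore gives
\begin{equation}\label{eq:key}
\boxed{\;\Phi_{t+1}-\Phi_t
=\alpha\bigl(f_t(b_t)-L_t^\star(\lambda_t,\mu_t)\bigr)\qquad(t\in A).\;}
\end{equation}
In all other rounds $\Phi_{t+1}=\Phi_t$. We use~\eqref{eq:key} twice. First we
bound the largest deficit of the active rounds,
\[
D=\max_{0\le t\le T}\;\max\Bigl\{-\sum_{s\in A,\,s\le t}g_s(b_s),\;
-\sum_{s\in A,\,s\le t}h_s(b_s)\Bigr\}\;\ge0 .
\]
Then we bound the regret in terms of $D$.

\subsection{Bound On the Deficit of Algorithm~\ref{alg:main}}

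\begin{lemma}\label{lem:deficit}
On every input sequence, $\max_t\Phi_t\le2+\alpha T$ and
$D\le\alpha T+\alpha^{-1}\max_t\log\Phi_t$.
\end{lemma}

\begin{proof}
Since $f_t\le1$ and $L_t^\star\ge0$, identity~\eqref{eq:key} shows that $\Phi_t$
grows by at most $\alpha$ per round. This proves the first claim. The inequality
$\log(1-y)\ge-y-y^2$, valid for $|y|\le1/2$, gives
\[
\log\Phi_{t+1}\ge\log\lambda_{t+1}
=\sum_{s\in A,\,s\le t}\log\bigl(1-\alpha g_s(b_s)\bigr)
\ge-\alpha\sum_{s\in A,\,s\le t}g_s(b_s)-\alpha^2T .
\]
The same holds with $\mu,h$ in place of $\lambda,g$, which proves the second claim.
\end{proof}

\subsection{Bound On Regret of Algorithm~\ref{alg:main}}

\begin{lemma}\label{lem:regret}
Under Assumption~\ref{ass:beta},
$\displaystyle\reg\le\frac2\alpha+\frac{2(\E D+2)}{\beta\rho}$.
\end{lemma}

\begin{proof}
\emph{Active rounds.} The past determines $\lambda_t$, $\mu_t$, and the type of
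round $t$, and it is independent of $\gamma_t$. So
$\E_tL_t^\star(\lambda_t,\mu_t)\ge V$ by Proposition~\ref{prop:lag}(b).
Summing~\eqref{eq:key} gives
\[
\E\sum_{t\in A}f_t(b_t)
=\E\sum_{t\in A}L_t^\star(\lambda_t,\mu_t)+\frac{\E\Phi_{T+1}-2}{\alpha}
\ge V\,\E|A|-\frac2\alpha .
\]
The other rounds have non-negative value and $V\le1$. Hence
$\reg\le2/\alpha+\E\bigl[|U|+|Z|\bigr]$.

\emph{Truthful rounds.} If $t$ is the last truthful round, then $G_{t+1}<2$. Zero
rounds do not decrease $G$, and the active rounds up to $t$ contribute at least
$-D$ in total. So $\sum_{s\in U}g_s(v_s)\le D+2$, which also holds if $U$ is empty.
The past determines whether $s\in U$, so taking expectations gives
\[
\beta\,\E|U|\le\E D+2 .
\]

\emph{Zero rounds.} If $t$ is the last zero round, then $H_{t+1}<2$. Each zero round
adds $\rho$ to $H$, each truthful round removes at most $1-\rho$, and the active
rounds up to $t$ contribute at least $-D$ in total. So
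$\rho|Z|-(1-\rho)|U|\le D+2$, which also holds if $Z$ is empty. Therefore
\[
\rho\,\E\bigl[|U|+|Z|\bigr]\le\E D+2+\E|U|\le\frac{2(\E D+2)}{\beta}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The slack $G$ can decrease only in active rounds, and $H$ only in active or truthful
rounds. Thus a slack decreases only when it is at least one, and then by at most
one. So $G_t,H_t\ge0$ for all $t\le T+1$, and both constraints hold. With
$\alpha=1/(2\sqrt T)$, the two lemmas give
\begin{equation}\label{eq:final}
\reg\le4\sqrt T+\frac{\sqrt T+4\sqrt T\,\E\max_t\log\Phi_t+4}{\beta\rho}
\le\frac{\sqrt T}{\beta\rho}\Bigl(9+4\,\E\max_t\log\Phi_t\Bigr),
\end{equation}
and $\max_t\Phi_t\le2+\sqrt T$ by Lemma~\ref{lem:deficit}.
\end{proof}

\section{Bidding With the Original Two-Phase Algorithm}\label{sec:original}

We now treat Algorithm~5.2 of~\cite{FPW23} itself, for any constant $\rho>0$. It
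places its first bid before checking the budget, so it presupposes $\rho T\ge1$.

\paragraph{First phase.}
Bid $b_t=v_t$ until $\sum_{s\le t}g_s(b_s)>2\sqrt T\log T$ or the requests run out.
If $t+1\ge\rho T$ after a round $t$ of this phase, stop bidding altogether. Let $K$
be the number of rounds played in this phase.

\paragraph{Second phase.}
Let $n=T-K$, renumber the remaining rounds from $1$, and write the remaining budget
as $rn$.\footnote{The pseudocode in~\cite{FPW23} passes the horizon $n=T-K-1$. The
proof below covers both choices.}
Set $\lambda_1=1$, $\mu_1=0$, $\alpha=1/\sqrt n$, and
$\eta=1/\bigl((1+r^2)\sqrt n\bigr)$. In round $t\le n$, bid
$b_t=\frac{1+\lambda_t}{\lambda_t+\mu_t}v_t$ if at least one unit of budget remains,
and bid zero otherwise. With $d_t=r-p_t(b_t)$, update
\[
\lambda_{t+1}=\lambda_t\,e^{-\alpha g_t(b_t)},\qquad
\mu_{t+1}=\max\{0,\mu_t-\eta d_t\}.
\]

\begin{theorem}[{\cite[Theorem~5.2]{FPW23}}]\label{thm:original}
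This algorithm satisfies both constraints of~\eqref{eq:problem} on every input
sequence. For i.i.d.\ inputs satisfying Assumption~\ref{ass:beta}, its regret is
$O(\sqrt T\log T)$.
\end{theorem}

\begin{proof}
\emph{Constraints.} The budget holds because $K\le\rho T$ and the second phase pays
only when a full unit remains. The first phase has non-negative RoS slack, so
suppose that a second phase takes place. In particular $T\ge2$.

Let $1,\dots,\tau$ be the rounds of that phase that begin with at least one unit of
budget. For $t\le\tau$, put $z_t=\lambda_tg_t(b_t)$ and
$L_t^\star=L_t^\star(\lambda_t,\mu_t)$. Proposition~\ref{prop:lag}(a) gives
\begin{equation}\label{eq:zero}
f_t(b_t)+z_t-\mu_tp_t(b_t)=L_t^\star-\mu_t\rho\ge0 .
\end{equation}
Hence $z_t\ge-1$, and so $\lambda_tg_t(b_t)^2\le|z_t|\le z_t+2$. Since
$e^y\le1+y+y^2$ for $|y|\le1$, we obtain the following substitute
for~\eqref{eq:key}:
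\begin{equation}\label{eq:exp}
\lambda_{t+1}-\lambda_t\le-\alpha(1-\alpha)z_t+2\alpha^2 .
\end{equation}
The right side is at most $\alpha+\alpha^2$, so $\lambda_{\tau+1}\le2+\sqrt n\le T^2$.
Therefore
\[
-\sum_{t\le\tau}g_t(b_t)=\sqrt n\log\lambda_{\tau+1}\le2\sqrt T\log T .
\]
The first phase covers this deficit, and the later zero bids do not add to it.

\emph{Regret.} Let $c=\min\{1,\rho\}$. We may assume $T\ge10/c$, since the regret
is at most $T$. The past determines whether a round belongs to the first phase.
So $\beta\,\E K$ is the expected slack gained in that phase, which is at most
$2\sqrt T\log T+1$. It thus suffices to show that, conditionally on the first
phase, the expected reward is at least $VT-2K/c-O(\sqrt T)$.

This is trivial if $K\ge cT/2$. Otherwise the second phase runs on fresh i.i.d.\
requests, with
\[
n\ge\max\{4,T/3\},\qquad \theta\rho\le r\le3\rho,\qquad
\text{where }\theta=1-\frac{K}{\rho T}\in[1/2,1].
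\]
Summing~\eqref{eq:exp} gives
$\sum_{t\le\tau}z_t\le3/(\alpha(1-\alpha))\le6\sqrt n$. For any $u\ge0$, expanding
and summing $(\mu_{t+1}-u)^2\le(\mu_t-u-\eta d_t)^2$, with $d_t^2\le1+r^2$, gives
\[
\sum_{t\le\tau}\mu_td_t\le u\sum_{t\le\tau}d_t+\frac{u^2}{2\eta}+\frac{\sqrt n}{2}.
\]
If $\tau=n$, take $u=0$. If $\tau<n$, then $\sum_{t\le\tau}p_t(b_t)>rn-1$, and we
take $u=1/r$. In both cases $\sum_{t\le\tau}\mu_td_t\le\tau-n+O(\sqrt T)$.

Finally, \eqref{eq:zero} and $r\ge\theta\rho$ imply
\[
f_t(b_t)+z_t+\mu_td_t=(L_t^\star-\mu_t\rho)+\mu_tr\ge\theta L_t^\star .
\]
The past determines whether $t\le\tau$, so Proposition~\ref{prop:lag}(b) yields,
still conditionally on the first phase,
\[
\E\sum_{t\le\tau}f_t(b_t)\ge\theta V\,\E\tau+\E[n-\tau]-O(\sqrt T)
\ge\theta Vn-O(\sqrt T).
\]
Since $\theta Vn\ge VT-K-1-K/\rho\ge VT-2K/c-1$, the proof is complete.
\end{proof}

\section{Bidding With Optimal Regret}\label{sec:optimal}

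We return to Algorithm~\ref{alg:main}, with $\rho\le1$. The logarithm in
Theorem~\ref{thm:main} comes only from the worst-case bound on $\Phi_t$. Under
Assumption~\ref{ass:beta}, identity~\eqref{eq:key} also shows that $\Phi_t$ has
non-positive drift above a constant level. This is the familiar effect of strict
feasibility on dual variables; see, e.g.,~\cite{YNW17}. It gives the following
bound, proved in Appendix~\ref{app:optimal}.

\begin{theorem}\label{thm:optimal}
For i.i.d.\ inputs satisfying Assumption~\ref{ass:beta}, Algorithm~\ref{alg:main}
has
\[
\reg\le\frac{\sqrt T}{\beta\rho}\Bigl(13+4\log\frac{2}{\beta\rho}\Bigr)=O(\sqrt T).
\]
\end{theorem}

A lower bound of order $\sqrt T$ against the value of the linear programming
relaxation appears in~\cite[Theorem~4.3]{AFZ25}. In the appendix we check that this
order is also necessary against $\opt$.

\begin{proposition}\label{prop:lower}
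For $\rho=1$, there is a fixed distribution with $\beta=1/4$ on which every online
algorithm that satisfies the RoS constraint almost surely has regret
$\Omega(\sqrt T)$.
\end{proposition}

\appendix

\section{Proofs of the Optimal Regret Bounds}\label{app:optimal}

We use Ville's maximal inequality: a non-negative supermartingale $(M_t)_{t\ge1}$
satisfies $\Pr(\max_tM_t\ge a)\le\E M_1/a$ for all $a>0$.

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Let $\sigma=\beta\rho/2$. Averaging the Lagrangian at the bids $v_t$ and $0$, with
weights $\rho/2$ and $1-\rho/2$, gives
\[
L_t^\star(\lambda_t,\mu_t)\ge\frac\rho2\bigl(\lambda_tg_t(v_t)+\mu_t\bigr),
\qquad\text{so}\qquad
\E_tL_t^\star(\lambda_t,\mu_t)\ge\sigma\Phi_t .
\]
Put $\delta_t=\Phi_{t+1}/\Phi_t-1$ and $Y_t=\max\{0,\log(\sigma\Phi_t)\}$. Then
$|\delta_t|\le\alpha$ and $Y_1=0$. If $Y_t>0$, then $\sigma\Phi_t>1$, so
\eqref{eq:key} gives $\E_t\delta_t\le0$ in an active round. In other rounds
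$\delta_t=0$. Since $\log(1+\delta_t)\le\delta_t$, we have
$Y_{t+1}\le\max\{0,Y_t+\delta_t\}$, and hence
\[
\E_tY_{t+1}^2\le\E_t(Y_t+\delta_t)^2\le Y_t^2+\alpha^2 .
\]
Thus $M_t=Y_t^2+\alpha^2(T+1-t)$, for $1\le t\le T+1$, is a non-negative
supermartingale with $M_1=1/4$. By Ville's inequality,
\[
\E\max_tY_t\le\int_0^\infty\min\Bigl\{1,\frac1{4y^2}\Bigr\}\,dy=1 .
\]
So $\E\max_t\log\Phi_t\le1+\log(1/\sigma)$, and~\eqref{eq:final} gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take second-price auctions with $v_t=1/2$, ties won by the bidder, and a competing
bid equal to $0$ or $1$ with equal probability. Then $\beta=1/4$. Let $S_t$ be the
number of auctions of price $1$ minus the number of price $0$ among the first $t$.
This is a simple random walk, and the offline optimum loses exactly $\max\{S_T,0\}$
auctions.

An online algorithm must keep its RoS slack non-negative at all times, because with
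positive probability all remaining prices are $1$. It therefore loses at least
$N=\max_{0\le t\le T}S_t$ auctions. The reflection principle states that
$\Pr(N\ge k)=\Pr(S_T\ge k)+\Pr(S_T>k)$ for integers $k\ge1$. Summing over $k$ gives
\[
\reg\ge\tfrac12\,\E\bigl[N-\max\{S_T,0\}\bigr]
=\tfrac12\,\E\max\{S_T-1,0\}=\Omega(\sqrt T),
\]
where the last step follows from the central limit theorem.
\end{proof}

\end{document}
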